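# Inexact Restoration for Minimization with Singular and Inexactly Evaluated Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bueno, Larreal, and Martínez analyzed an Inexact Restoration method for problems whose objective and constraints are evaluated with errors, assuming that restoration never fails. We ask for which constraints the errors cannot be the cause of failure. We introduce a method that restores feasibility in the mean over two trial points. Its failures stay away from the true feasible set, for all errors that vanish in $C^2$, if and only if an index condition of Agrachev's type holds on the faces of the domain. This condition allows the Jacobian to vanish and does not imply a Lipschitz error bound. Under it, and in the absence of infeasible stationary points, the method finds approximate KKT points with bounded multipliers in $O(\epsilon_{opt}^{-2}+\log\epsilon_{feas}^{-1})$ evaluations, or in $O(\epsilon^{-(p+1)/p})$ evaluations with models of order $p$ and a common tolerance $\epsilon$. Its limit points are KKT points of the exact problem, although no estimate of the errors is available. No deterministic method has this last property on all linearly constrained problems.

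## 1. Introduction

We study the problem
$$
\text{Minimize } F(x)\quad\text{subject to}\quad H(x)=0,\ x\in\Omega, \tag{1.1}
$$
where $F:\mathbb R^n\to\mathbb R$, $H:\mathbb R^n\to\mathbb R^m$, and $\Omega$ is a nonempty compact polytope. Following Bueno, Larreal, and Martínez [10], we suppose that only approximations $f(x,y)$ and $h(x,y)$ can be computed. The variable $y$ ranges over an abstract set $Y$, and the approximations become exact as a known function $g(y)\ge0$ tends to zero. The size of the error at a given $y$ is unknown.

Inexact Restoration (IR) methods originate in [20] and were applied to inexact objectives in [18, 9]. They alternate between improving feasibility and improving optimality. From a point $x$, the first phase should produce $x_R\in\Omega$ such that
$$
\|h(x_R,y)\|\le r\|h(x,y)\|\quad\text{and}\quad f(x_R,y)\le f(x,y)+\beta\|h(x,y)\|, \tag{1.2}
$$
where $r<1$ and $\beta$ do not depend on $x$ and $y$. The algorithm BIRA of [10] obtains the second inequality from a bound $\|x_R-x\|=O(\|h(x,y)\|)$. When it gets stuck at an almost stationary point of $\|h(\cdot,y)\|$, it declares Restoration Failure, which is read as a sign that (1.1) may be infeasible. The convergence theorem of [10] assumes that this does not happen. That hypothesis concerns the run of the algorithm rather than the problem, and it suggests a question.

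*For which constraints $H$ can restoration be organized so that small evaluation errors never make it fail, and at what cost can (1.1) then be solved?*

An example shows the difficulty. Let $\Omega=[-1,1]^2$, $Y=(0,1)$, $g(y)=y^2$, and
$$
f=F=x_1+x_2,\qquad H(x)=x_1x_2,\qquad h(x,y)=x_1x_2-y^2. \tag{1.3}
$$
The origin is feasible for (1.1), but it is an infeasible stationary point of $h(\cdot,y)^2$ for every $y$. Moreover, $(y,y)$ is a regular strict local minimizer of the approximate problem, so the feasibility and optimality residuals of [10] vanish there. These minimizers converge to the origin, which is not a KKT point of (1.1).

The first phenomenon occurs whenever Robinson's constraint qualification [23] fails at a feasible point $x^*$. In that case $-H'(x^*)^T\lambda$ is normal to $\Omega$ at $x^*$ for some $\lambda\neq0$, and $x^*$ is an infeasible stationary point of $\|H+t\lambda\|^2$ for every $t>0$. One might therefore expect Robinson's condition to be the answer.

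The answer is a weaker condition. At a feasible point $x$ interior to $\Omega$ it reads
$$
\operatorname{ind}\big(\lambda^TH''(x)\,\big|\,\ker H'(x)\big)\ \ge\ m-\operatorname{rank}H'(x)\quad\text{for all }\lambda\ne0\text{ with }H'(x)^T\lambda=0, \tag{1.4}
$$
where ind counts negative eigenvalues. The version for boundary points is given in Section 4. We call it the *index condition*. It holds in (1.3), where Abadie's condition fails. Our results are the following.

1. We define an IR method, MIRA, whose restoration failures cannot accumulate at a feasible point that satisfies the index condition (Theorem 7.1).
2. If the condition holds on the feasible set and there are no infeasible stationary points, MIRA fails a bounded number of times and its multipliers are bounded. Its complexity has the same exponent as in unconstrained minimization, and its limit points are KKT points of (1.1) (Theorems 7.1 and 7.2). In (1.3) these are the global minimizers $(-1,0)$ and $(0,-1)$.
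3. Where the condition fails, arbitrarily small quadratic errors make (1.2) unsolvable, so no restoration procedure can succeed (Theorem 8.1).
4. The weak constraint qualifications that give KKT limit points for exact data [3] cannot replace the index condition. Even linearity of the constraints is insufficient, for every deterministic method (Theorem 8.2).

Inequality (1.4) is not new. It is Agrachev's sufficient condition for a map to be open at a singular point [2, Chapter 20], and it is closely related to Arutyunov's second-order conditions for abnormal problems [4]. Index arguments give Lipschitz continuity of optimal control costs in [1]. Distance estimates and exact penalties for 2-regular constraints appear in [5, 6]. These works do not address evaluation complexity.

The $O(\epsilon^{-2})$ bounds for nonconvex equality constraints that we know are of three kinds. Some assume a uniformly surjective Jacobian or a nonsingularity inequality such as $\|H'(x)^TH(x)\|\ge c\|H(x)\|$; see [15, 24] and the account in [17]. Others assume a property of the run, such as bounded penalty parameters [13] or successful restoration [11, 10]. The remaining ones use scaled residuals of Fritz John type [14]; see also [19]. For noisy constraints, [22] assumes a Jacobian that is far from singular. To our knowledge, Theorem 7.2 is the first bound of this order for unscaled KKT residuals under a hypothesis on the constraints that does not imply a Lipschitz error bound, even when evaluations are exact.

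The main new device is the restoration step. At a singular point one must move a distance of order $\|h\|^{1/2}$ along negative curvature, as in the classical methods of [21], and this may increase $f$ by much more than (1.2) allows. We compute two trial points on opposite sides of $x$, usually at different distances, for which (1.2) holds in the mean. The Optimization Phase is a regularized composite step in the manner of [13, 8].

Section 2 presents the algorithms and Section 3 outlines the analysis. The assumptions and the index condition are in Section 4. Section 5 deals with restoration, and Section 6 bounds the work of one iteration. The main theorems are proved in Section 7 and the negative results in Section 8. Section 9 concludes, and Appendix A contains the proofs of the lemmas.

**Notation**

1. $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $P_C$ is the projection onto $C$. Derivatives are taken with respect to $x$.
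2. For a $C^2$ map $u$ we put $\|u''(x)\|=\max_{\|v\|=1}\|u''(x)[v,v]\|$ and $\|u\|_{C^2}=\max_{x\in\Omega}\max\{\|u(x)\|,\|u'(x)\|,\|u''(x)\|\}$.
3. We write $\Omega=\{x: a_i^Tx\le b_i,\ i=1,\dots,q\}$ with $\|a_i\|=1$. For a set $I$ of indices,
$$
E_I=\{v: a_i^Tv=0,\ i\in I\},\quad T_I=\{v: a_i^Tv\le0,\ i\in I\},\quad N_I=\Big\{\sum_{i\in I}\nu_ia_i:\nu_i\ge0\Big\}.
$$
The cones $T_I$ and $N_I$ are polar to each other.
4. For a nonempty face $\Gamma$ of $\Omega$, possibly $\Omega$ itself, $I(\Gamma)$ is the set of constraints that are active on all of $\Gamma$. The corresponding sets in item 3 are denoted by $E_\Gamma$, $T_\Gamma$, and $N_\Gamma$.

## 2. Algorithms

A single parameter $\sigma\in(0,1/4]$ controls the penalty, the regularization, and the step lengths. The merit function and the KKT residual are
$$
\Phi(x,y,\sigma)=\sigma^2f(x,y)+\|h(x,y)\|,
$$
$$
\chi(x,\xi,y)=\big\|P_\Omega\big(x-\nabla f(x,y)-h'(x,y)^T\xi\big)-x\big\|.
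$$
We denote by $\chi_*(x,\xi)$ the residual computed with $F$ and $H$. Thus $x\in\Omega$ is a KKT point of (1.1) if $H(x)=0$ and $\chi_*(x,\xi)=0$ for some $\xi\in\mathbb R^m$.

### 2.1. Mean Inexact Restoration Algorithm (MIRA)

Each iteration works at a fixed precision and alternates restoration and optimization until its tolerances are met. A failure does not stop the method. It halves $\sigma$, and the method moves on to the next precision.

**Algorithm 2.1 (MIRA)**

The data are an order $p\ge1$, a number $\sigma_0\in(0,1/4]$, precisions $y^k\in Y$ with $g(y^k)\le2^{-k}$, and tolerances $\epsilon^k_{opt},\epsilon^k_{feas}\in(0,1]$, for $k=0,1,\dots$. Within iteration $k$ we write $\sigma=\sigma_k$, omit the arguments $y^k$ and $\sigma$, and drop the superscript of the tolerances.

**Step 0.** Choose $x\in\Omega$, normally the last point of the previous iteration. Put $\eta=\max\{\epsilon_{feas},\sigma^{15}\epsilon_{opt}^2\}$.

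**Step 1. Restoration Phase.** Call Algorithm RESTM at $x$ to obtain $z_1,z_2\in\Omega$. Let $x_R$ be the one with the smaller value of $\Phi$. Test
$$
\Phi(x_R)\le\Phi(x)-\tfrac18\sigma^4\|h(x)\|. \tag{2.1}
$$

**Step 2. Optimization Phase.** Let $\hat f$ and $\hat h$ be the Taylor polynomials of degree $p$ of $f$ and $h$ at $x_R$, and let
$$
Q(z)=\sigma^2\hat f(z)+\|\hat h(z)\|+\sigma^{-1}\|z-x_R\|^{p+1}.
$$
Compute $z\in\Omega$ and $\xi\in\mathbb R^m$ such that
$$
Q(z)\le Q(x_R),\qquad\|\xi\|\le\sigma^{-2},\qquad P_\Omega(z-G)=z, \tag{2.2}
$$
where $G=\nabla\hat f(z)+\hat h'(z)^T\xi+(p+1)\sigma^{-3}\|z-x_R\|^{p-1}(z-x_R)$. Test
$$
\Phi(z)\le\Phi(x_R)-\big[\sigma^4\chi(z,\xi)\big]^{(p+1)/p}. \tag{2.3}
$$
Set $x\leftarrow z$. If $\chi(x,\xi)>\epsilon_{opt}/2$ or $\|h(x)\|>\eta$, go to Step 1.

**Step 3. Final restoration.** While $\|h(x)\|>\epsilon_{feas}$, call RESTM at $x$ and set $x\leftarrow z_1$. Then test
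$$
\chi(x,\xi)\le\epsilon_{opt}. \tag{2.4}
$$

**Step 4.** Declare the iteration *successful* and set $x^k=x$, $\xi^k=\xi$, $\sigma_{k+1}=\sigma_k$.

If RESTM fails, or if one of the tests (2.1), (2.3), (2.4) is violated, the iteration ends at once as *unsuccessful*. In this case $x^k$ is the current $x$ and $\sigma_{k+1}=\sigma_k/2$.

**Remark.** Conditions (2.2) can always be met without further evaluations. A minimizer $z$ of $Q$ on $\Omega$ satisfies them with $\xi=u/\sigma^2$, where $u$ is the subgradient of the norm at $\hat h(z)$ that appears in its optimality condition. For $p=1$ this subproblem is strongly convex.

### 2.2. Algorithm for restoration in the mean

The restoration algorithm takes a gradient step for $\|h\|$ when the slope is large enough. Otherwise it looks for negative curvature among the directions that keep the linearized residual parallel to $h(x)$. It does not evaluate $f$.

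**Algorithm 2.2 (RESTM)**

Given $h$, $x\in\Omega$, and $\sigma$, put
$$
t=\|h(x)\|,\qquad\tau=\sigma^3,\qquad r=1-\sigma^4/4.
$$
If $t=0$, return $z_1=z_2=x$.

**Step 1.** Compute $\lambda=h(x)/t$, $J=h'(x)$, $I=\{i: b_i-a_i^Tx\le\sigma\}$,
$$
d=P_{T_I}(-J^T\lambda),\qquad S=\{v\in E_I: Jv\in\mathbb R\lambda\}.
$$

**Step 2.** If $\|d\|\ge\sigma$, set $z_1=z_2=x+\tau t\,d/\|d\|$ and $t_1=t_2=t$, and go to Step 4.

**Step 3.** If $S=\{0\}$, declare failure. Otherwise let $v$ minimize $\lambda^Th''(x)[v,v]$ among the unit vectors of $S$, and put $\gamma=\lambda^TJv$. Let $\alpha_1,\alpha_2$, with $|\alpha_1|\le|\alpha_2|$, be the roots of
$$
\alpha^2=\tau(t+\gamma\alpha). \tag{2.5}
$$
Set $z_j=x+\alpha_jv$ and $t_j=\alpha_j^2/\tau$ for $j=1,2$.

**Step 4.** Return $z_1,z_2$ if
$$
\|z_j-x\|\le\sigma\quad\text{and}\quad\|h(z_j)\|\le rt_j,\qquad j=1,2. \tag{2.6}
$$
Otherwise declare failure.

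**Remark.** The first inequality in (2.6) is checked before $h(z_j)$ is evaluated. It implies $z_j\in\Omega$, because $z_j-x\in T_I$ and the constraints outside $I$ have slack greater than $\sigma$. The point $z_2$ may be less feasible than $x$, and MIRA may nevertheless select it.

## 3. Plan of the proofs

The analysis separates the failures that are due to a large $\sigma$ from those that are due to the geometry of $H$.

1. The roots of (2.5) have product $-\tau t$. With the weights that give them mean zero, their second moment is $\tau t$. Hence the first-order change of $f$ cancels, and a successful call of RESTM gives (1.2) in the mean.
2. In Section 4 we define the *traps* of $H$. Near any other point, RESTM succeeds once $\sigma$ and the error are below a threshold that does not depend on $\|h(x)\|$. This is proved in Section 5.
3. The three tests of MIRA hold for small $\sigma$, whatever the constraints are. They also bound the length of an iteration. This is proved in Section 6.
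4. Therefore failures can accumulate only at traps. Without traps, $\sigma_k$ stays away from zero, which bounds both the multipliers and the work. This is proved in Section 7.
5. In Section 8 we turn any feasible trap into a strict infeasible local minimizer of the infeasibility by adding a small quadratic error.

## 4. General Assumptions

The following assumptions are in force in Sections 5–7. MIRA knows none of the constants.

**Assumption G1** Smoothness and boundedness: In a neighborhood of $\Omega$, $F$ is $C^1$, $H$ is $C^2$, each $f(\cdot,y)$ is $C^p$, and each $h(\cdot,y)$ is $C^{\max\{2,p\}}$. There is $L\ge1$ such that, for all $y$, we have $|f|\le L$ and $\|\nabla f\|\le L$ on $\Omega$, $\nabla f$ is $L$-Lipschitz on $\Omega$, and $\|h(\cdot,y)\|_{C^2}\le L$.

**Assumption G2** Taylor bounds: If $u$ is $f(\cdot,y)$ or $h(\cdot,y)$, and $\hat u$ is its Taylor polynomial of degree $p$ at $x\in\Omega$, then for all $z\in\Omega$,
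$$
\|u(z)-\hat u(z)\|\le L\|z-x\|^{p+1},\qquad\|u'(z)-\hat u'(z)\|\le L\|z-x\|^p.
$$
For $p=1$ this follows from G1.

**Assumption G3** Consistency: The error
$$
\delta(y)=\max_{x\in\Omega}\|\nabla f(x,y)-\nabla F(x)\|+\|h(\cdot,y)-H\|_{C^2}
$$
tends to zero as $g(y)\to0$.

Assumption G3 involves second derivatives of the constraints, which [10] does not use. On the other hand, it prescribes no rate, and we do not need the deterioration assumptions A5 and A8 of [10].

**Definition 4.1.** A point $x\in\Omega$ is a *trap* of $H$ if there are a face $\Gamma\ni x$ and a unit vector $\lambda\in\mathbb R^m$ such that
$$
H(x)=\|H(x)\|\lambda,\qquad-H'(x)^T\lambda\in N_\Gamma, \tag{4.1}
$$
$$
\operatorname{ind}\big(\lambda^TH''(x)\,\big|\,E_\Gamma\cap\ker H'(x)\big)<m-\dim\big(H'(x)E_\Gamma\big). \tag{4.2}
$$
A feasible point satisfies the *index condition* if it is not a trap.

The index of a quadratic form is the smallest codimension of a subspace on which the form is nonnegative. So (4.2) is equivalent to the existence of a subspace $\Pi$ with
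$$
\Pi\subset E_\Gamma\cap\ker H'(x),\qquad\dim E_\Gamma-\dim\Pi\le m-1,\qquad\lambda^TH''(x)[v,v]\ge0\ \text{ for all }v\in\Pi. \tag{4.3}
$$
The cone $N_\Gamma$ is contained in the normal cone of $\Omega$ at $x$. By (4.1), an infeasible trap is therefore a stationary point of $\|H\|^2$ on $\Omega$, and Robinson's condition implies the index condition. At interior points the index condition is (1.4).

The next assumption will be used only in Theorem 7.2. It holds if the index condition is satisfied on the feasible set and $\|H\|^2$ has no infeasible stationary point on $\Omega$.

**Assumption A1** The map $H$ has no traps in $\Omega$.

**Example.** Let $x=(u_1,v_1,\dots,u_m,v_m)$ with $u_i,v_i\in\mathbb R^s$, let $\Omega=[-1,1]^{2ms}$, and let $H_i(x)=u_i^Tv_i$. Then A1 holds if and only if $s\ge m$.

Indeed, suppose that (4.1) holds and put $w=-H'(x)^T\lambda$. Since $w$ is normal to the cube at $x$ and $H$ is homogeneous of degree two, $\|w\|_1=w^Tx=-2\|H(x)\|$. Hence $w=0$. If $\lambda_i\ne0$, this gives $u_i=v_i=0$. The corresponding $2s$ coordinate directions then lie in $E_\Gamma\cap\ker H'(x)$, and the index in (4.2) is at least $s$. So there are no traps when $s\ge m$. When $s<m$, the origin is a trap with $\Gamma=\Omega$ and $\lambda=(1,0,\dots,0)^T$.

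In this example $H'(0)=0$. By homogeneity, neither $\|H'(x)^TH(x)\|\ge c\|H(x)\|$ with $c>0$ nor a Lipschitz error bound holds near the origin. The case $m=s=1$ is the constraint of (1.3).

## 5. Results on the Restoration Phase

Lemma 5.1 describes what a successful call of RESTM provides. The point $z_1$ reduces the infeasibility with a step of order $\sqrt t$, and the pair $z_1,z_2$ satisfies (1.2) in the mean.

**Lemma 5.1.** *Suppose that RESTM returns $z_1,z_2$. Then*
$$
\|h(z_1)\|\le rt,\qquad\|z_1-x\|^2\le\tau t. \tag{5.1}
$$
*Moreover, there are weights $\pi_1,\pi_2\ge0$ with $\pi_1+\pi_2=1$ such that, for every $f=f(\cdot,y)$,*
$$
\sum_j\pi_j\|h(z_j)\|\le rt,\qquad\sum_j\pi_jf(z_j)\le f(x)+\tfrac32L\tau t. \tag{5.2}
$$

Lemma 5.2 says that, away from traps, RESTM finds either slope or negative curvature of a size that does not depend on $t$.

**Lemma 5.2.** *Suppose that $x^*\in\Omega$ is not a trap. There is $\kappa\in(0,1]$ with the following property. Let $h$ be $C^2$, let $x\in\Omega$ with $h(x)\ne0$, and suppose that $\sigma$, $\|h-H\|_{C^2}$, and $\|x-x^*\|$ are at most $\kappa$. Then, at Step 1 of RESTM, either $\|d\|\ge\kappa$ or $S$ contains a unit vector $v$ with $\lambda^Th''(x)[v,v]\le-\kappa$.*

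We can now show that small errors cannot make restoration fail near such a point.

**Theorem 5.1.** *Suppose that $x^*\in\Omega$ is not a trap. There is $\bar\sigma>0$ such that RESTM succeeds at $x\in\Omega$ whenever $\sigma$, $\|h-H\|_{C^2}$, and $\|x-x^*\|$ are at most $\bar\sigma$.*

*Proof.* Let $M=\|H\|_{C^2}+1$ and take $\kappa$ from Lemma 5.2. By the uniform continuity of $H''$, we can choose $\bar\sigma\le\min\{\kappa/4,1/(4M)\}$ such that $\|h-H\|_{C^2}\le\bar\sigma$ implies
$$
\|h''(x')-h''(x)\|\le\kappa/4\quad\text{for all }x,x'\in\Omega\text{ with }\|x'-x\|\le\bar\sigma. \tag{5.3}
$$
We may assume $t>0$. We have $\|h\|_{C^2}\le M$, and in particular $t\le M$. Also $\tau^2M^2\le\sigma^4/16$. We will use the inequality
$$
\|\lambda+w\|\le1+\lambda^Tw+\tfrac12\|w\|^2, \tag{5.4}
$$
which follows from $\sqrt{1+a}\le1+a/2$.

Suppose first that $\|d\|\ge\sigma$, and put $e=d/\|d\|$. The step has length $\tau t\le\sigma^3M\le\sigma$. Since $d$ is the projection of $-J^T\lambda$ onto a convex cone, $\lambda^TJe=-\|d\|\le-\sigma$. By Taylor's formula and (5.4),
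$$
\|h(z_1)\|\le t\|\lambda+\tau Je\|+\tfrac12M\tau^2t^2\le t\,(1-\tau\sigma+\tau^2M^2)\le rt.
$$
So (2.6) holds.

Suppose now that $\|d\|<\sigma$. By Lemma 5.2, $S\ne\{0\}$ and the vector of Step 3 has curvature at most $-\kappa$. We will use only
$$
\lambda^Th''(x)[v,v]\le-\kappa/2. \tag{5.5}
$$
Let $\alpha$ be either root of (2.5). Then
$$
|\alpha|\le\tau|\gamma|+\sqrt{\tau t}\le\sigma^3M+\sigma\sqrt{\sigma M}\le\sigma,
$$
so the segment from $x$ to $x+\alpha v$ lies in $\Omega$. Since $v\in S$, we have $Jv=\gamma\lambda$, and (2.5) gives
$$
h(x)+\alpha Jv=(t+\gamma\alpha)\lambda=\frac{\alpha^2}{\tau}\lambda.
$$
Therefore
$$
h(x+\alpha v)=\frac{\alpha^2}{\tau}(\lambda+\tau w),\qquad w=\int_0^1(1-s)\,h''(x+s\alpha v)[v,v]\,ds.
$$
Here $\|w\|\le M/2$. By (5.3) and (5.5), $\lambda^Tw\le-\kappa/8\le-\sigma/2$. Thus (5.4) yields
$$
\|\lambda+\tau w\|\le1-\tfrac12\sigma^4+\tfrac18\tau^2M^2\le r.
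$$
Hence $\|h(z_j)\|\le rt_j$ for both roots, and (2.6) holds. ∎

**Remark.** Second derivatives need not be evaluated. Let $\{e_i\}$ be an orthonormal basis of $S$. The points $x+\sigma e_i$ lie in $\Omega$, and Step 3 may use the symmetric part of the matrix with entries $\lambda^T[h'(x+\sigma e_i)-h'(x)]e_j/\sigma$. Choose $\bar\sigma$ so that (5.3) holds with $\kappa/(4n)$ in place of $\kappa/4$. This matrix then differs in norm by at most $\kappa/4$ from the matrix of $\lambda^Th''(x)$ on $S$, so (5.5) remains true. At the price of at most $n$ extra Jacobians per call, MIRA with $p=1$ thus uses the same information as BIRA.

## 6. MIRA is well defined

This section makes no assumption on traps. Lemma 6.1 shows that, for small $\sigma$, an iteration can be unsuccessful only because RESTM fails.

**Lemma 6.1.** *Let $\hat\sigma=1/(12L+p+2)$. If $\sigma_k\le\hat\sigma$, each of the tests (2.1), (2.3), and (2.4) is satisfied whenever it is reached in iteration $k$.*

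By an *evaluation* we mean the computation of $f$, $h$, and the required derivatives at one point. Define
$$
W(\epsilon_{opt},\epsilon_{feas})=\epsilon_{opt}^{-(p+1)/p}+\min\{\epsilon_{feas}^{-1},\epsilon_{opt}^{-2}\}+\ln\epsilon_{feas}^{-1}. \tag{6.1}
$$
The next theorem bounds the work of every iteration, successful or not.

**Theorem 6.1.** *Iteration $k$ ends after at most $100L\,\sigma_k^{-19}\,W(\epsilon^k_{opt},\epsilon^k_{feas})$ evaluations.*

*Proof.* The values of $\Phi$ lie in $[-L,2L]$, and $\Phi$ does not increase along the steps accepted by (2.1) and (2.3).

Consider a return from Step 2 to Step 1. If $\chi(x,\xi)>\epsilon_{opt}/2$, then $\Phi$ has just decreased by at least $(\sigma^4\epsilon_{opt}/2)^{(p+1)/p}$. Otherwise $\|h(x)\|>\eta$, and the next Step 1 either ends the iteration or decreases $\Phi$ by at least $\sigma^4\eta/8$. So the number of passes through Steps 1–2 is at most
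$$
2+3L\Big(\frac{2}{\sigma^4\epsilon_{opt}}\Big)^{\frac{p+1}p}+\frac{24L}{\sigma^4\eta}\ \le\ 2+12L\sigma^{-8}\epsilon_{opt}^{-\frac{p+1}p}+24L\sigma^{-19}\min\{\epsilon_{feas}^{-1},\epsilon_{opt}^{-2}\}.
$$
Each pass involves at most the four points $x,z_1,z_2,z$.

Step 3 starts with $\|h(x)\|\le\eta\le1$. By (5.1), it makes at most $1+4\sigma^{-4}\ln\epsilon_{feas}^{-1}$ calls of RESTM, each involving at most three points. Adding the two counts gives the bound. ∎

## 7. Complexity and Convergence

The first theorem describes the behavior of MIRA on an arbitrary problem. Its conclusions refer to the exact functions $F$ and $H$.

**Theorem 7.1.** *Suppose that G1–G3 hold. Then exactly one of the following occurs.*

*(i) Only finitely many iterations are unsuccessful, and $\{\xi^k\}$ is bounded. If in addition the tolerances tend to zero, every limit point of $\{x^k\}$ is a KKT point of (1.1).*

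*(ii) Infinitely many iterations are unsuccessful, and every limit point of the corresponding $x^k$ is a trap of $H$. If the index condition holds on the feasible set, all these limit points are infeasible stationary points of $\|H\|^2$ on $\Omega$.*

*Proof.* At a successful iteration, (2.2), Step 3, and the nonexpansiveness of $P_\Omega$ give
$$
\begin{gathered}
\|\xi^k\|\le\sigma_k^{-2},\qquad\|H(x^k)\|\le\epsilon^k_{feas}+\delta(y^k),\\
\chi_*(x^k,\xi^k)\le\epsilon^k_{opt}+(1+\sigma_k^{-2})\,\delta(y^k).
\end{gathered}\tag{7.1}
$$
By G3, $\delta(y^k)\to0$.

If only finitely many iterations are unsuccessful, $\sigma_k$ is eventually constant and $\{\xi^k\}$ is bounded. Given a convergent subsequence of $\{x^k\}$, we pass to a further subsequence along which $\xi^k$ converges, and take limits in (7.1). This proves (i).

Otherwise $\sigma_k\to0$. By Lemma 6.1, at every sufficiently late unsuccessful iteration RESTM fails at $x^k$. Since $\sigma_k\to0$ and $\delta(y^k)\to0$, Theorem 5.1 shows that these points can accumulate only at traps. This proves (ii). ∎

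In the absence of traps, the second case is excluded and all the bounds are uniform.

**Theorem 7.2.** *Suppose that G1–G3 and A1 hold. There are constants $N$ and $C$, independent of the tolerances, of the choice of the $y^k$, and of the starting points, with the following properties.*

- *At most $N$ iterations of MIRA are unsuccessful.*
- *Iteration $k$ uses at most $C\,W(\epsilon^k_{opt},\epsilon^k_{feas})$ evaluations.*
- *Every successful iteration satisfies $\|\xi^k\|\le C$,*
$$
\|h(x^k,y^k)\|\le\epsilon^k_{feas},\qquad\chi(x^k,\xi^k,y^k)\le\epsilon^k_{opt}, \tag{7.2}
$$
$$
\|H(x^k)\|\le\epsilon^k_{feas}+\delta(y^k),\qquad\chi_*(x^k,\xi^k)\le\epsilon^k_{opt}+C\delta(y^k). \tag{7.3}
$$

*In particular, suppose that the tolerances are constant and that $g(y^k)\le\epsilon_{prec}$ for all $k$. Then the number of evaluations needed to obtain (7.2) and (7.3) is, uniformly in $\epsilon_{prec}$,*
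$$
O\big(\epsilon_{opt}^{-2}+\log\epsilon_{feas}^{-1}\big)\ \text{ if }p=1,\qquad O\big(\epsilon_{opt}^{-(p+1)/p}\big)\ \text{ if }p\geq1\text{ and }\epsilon_{feas}\ge\epsilon_{opt}^{(p+1)/p}.
$$

*Proof.* By A1, Theorem 5.1 applies at every point of $\Omega$. Finitely many of the resulting balls cover $\Omega$. Hence there is $\sigma_*\in(0,\hat\sigma]$ such that RESTM succeeds at every $x\in\Omega$ when $\sigma\le\sigma_*$ and $\|h-H\|_{C^2}\le\sigma_*$. By G3 there is $k_0$ such that $g(y)\le2^{-k_0}$ implies $\delta(y)\le\sigma_*$.

In view of Lemma 6.1, iteration $k$ can be unsuccessful only if $k<k_0$ or $\sigma_k>\sigma_*$. Every unsuccessful iteration halves $\sigma$. So their number is at most $N=k_0+\lceil\log_2(1/\sigma_*)\rceil$, and $\sigma_k\ge2^{-N}\sigma_0$ for all $k$. Theorem 6.1, Step 3, and (7.1) now give the other two properties, with $C=100L(2^N/\sigma_0)^{19}$.

For the last assertion, note that one of the first $N+1$ iterations is successful, and use (6.1). ∎

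Precision may also be increased gradually. With $\epsilon^k_{opt}=\epsilon^k_{feas}=2^{-k}$, the bounds for successive iterations grow geometrically, so the total work up to iteration $k$ is $O(2^{k(p+1)/p})$. The exponent $(p+1)/p$ is optimal among dimension-independent bounds for $p$th-order methods, already for unconstrained problems [12].

## 8. Necessity of the index condition

We say that a run of MIRA has *spurious failures* if the sequence of points at which RESTM fails has a limit point that is feasible for (1.1). We will show that they can occur at every feasible trap, and that no other restoration procedure could avoid them.

Lemma 8.1 constructs the perturbation. Its linear part removes all directions of negative curvature from the kernel of the Jacobian, which is possible precisely because there are few of them.

**Lemma 8.1.** *Let $x^*$ be a feasible trap of a $C^2$ map $H$, with associated vector $\lambda$. For every $\varepsilon_0>0$ there are a map $\tilde h$ and a number $K\ge1$ such that $\tilde h-H$ is a polynomial of degree at most two, $\|\tilde h-H\|_{C^2}\le\varepsilon_0$, $\tilde h(x^*)=0$, and*
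$$
\lambda^T\tilde h(x)+K\|\tilde h(x)\|^2>0\quad\text{for all }x\in\Omega\text{ with }0<\|x-x^*\|\le1/K. \tag{8.1}
$$

**Theorem 8.1.** *Let $H$ be $C^2$, and suppose that the index condition fails at a feasible point $x^*$. Let $f=F=\|x-x^*\|^2$. There are maps $h_k$, $k\ge0$, such that $h_k-H$ is a polynomial of degree at most two, $\|h_k-H\|_{C^2}\to0$, and the following statements hold.*

*(i) The point $x^*$ is a strict local minimizer of $\|h_k\|$ on $\Omega$, and $h_k(x^*)\ne0$.*

*(ii) Given $r<1$ and $\beta>0$, if $k+1>\beta/(1-r)$, then no $x_R\in\Omega$ satisfies (1.2) with $x=x^*$ and $h=h_k$. No probability distribution on $\Omega$ satisfies these inequalities in the mean.*

*(iii) RESTM fails at $x^*$ for every $h_k$ and every $\sigma$.*

*Proof.* Apply Lemma 8.1 with $\varepsilon_0=1/(k+1)$. Put $t=1/(2(k+1)K^2)$ and $h_k=\tilde h+t\lambda$. Then $\|h_k-H\|_{C^2}\le2/(k+1)$ and $\|h_k(x^*)\|=t$. Since $2tK\le1$, for every $x$ as in (8.1) we have
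$$
\|h_k(x)\|^2=t^2+2t\lambda^T\tilde h(x)+\|\tilde h(x)\|^2\ge t^2+2t\big[\lambda^T\tilde h(x)+K\|\tilde h(x)\|^2\big]>t^2.
$$
This proves (i). If $\|x-x^*\|>1/K$, then $F(x)>(k+1)t$. Consequently,
$$
\frac{F(x)}{k+1}+\|h_k(x)\|\ge t\quad\text{for all }x\in\Omega. \tag{8.2}
$$
Under (1.2), pointwise or in the mean, the left-hand side or its mean would be at most $[\beta/(k+1)+r]\,t<t$. This proves (ii).

If RESTM succeeded at $x^*$, then (5.1) would give $\|z_1-x^*\|\le\sqrt t\le1/K$ and $\|h_k(z_1)\|<t$. We have just seen that this is impossible, which proves (iii). ∎

Together with Theorem 7.1, this answers the question of Section 1.

**Corollary 8.1.** *Let $H$ be $C^2$ and let $p=1$. MIRA is free of spurious failures, for every $F$, every family of approximations satisfying G1–G3, and all starting points, if and only if the index condition holds at every feasible point.*

*Proof.* Sufficiency follows from Theorem 7.1. For necessity, use the family of Theorem 8.1 with $Y=\{0,1,\dots\}$, $g(k)=2^{-k}$, and $y^k=k$, and start every iteration at $x^*$. ∎

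With exact data, constraint qualifications much weaker than Robinson's guarantee that standard methods have KKT limit points [3]. Linear constraints satisfy them, whether or not they are redundant. Our last theorem shows that this guarantee is lost when the errors cannot be estimated, for IR and for any other deterministic method. It is an analogue of Bakushinskii's veto for ill-posed problems [7], and the proof is a diagonal argument of the kind used in [16].

Let $\Omega=[-1,1]^2$, $Y=\{0,1,\dots\}$, and $g(k)=2^{-k}$. For a nonincreasing sequence $\{c_k\}\subset(0,1]$ with limit $c\ge0$, define
$$
f=F=x_2,\qquad h(x,k)=\begin{pmatrix}x_1+c_kx_2\\x_1-c_kx_2\end{pmatrix},\qquad H(x)=\begin{pmatrix}x_1+cx_2\\x_1-cx_2\end{pmatrix}. \tag{8.3}
$$
These problems satisfy G1–G3. Moreover, improving the precision increases neither $f$ nor $\|h\|$.

**Theorem 8.2.** *Consider a deterministic method that generates points $x^j\in\Omega$, each after finitely many evaluations of $f$, $h$, and their derivatives, at precisions of its choice. There is a problem of the form (8.3) on which $\{x^j\}$ has a limit point that is not a KKT point of (1.1).*

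*Proof.* If $c>0$, the origin is the only feasible point. If $c=0$, the only KKT point is $(0,-1)$. We may assume that $x^j\to0$ whenever $c>0$, since otherwise there is nothing to prove.

Put $k_0=j_0=-1$. At stage $i\ge1$, the numbers $c_k$ with $k\le k_{i-1}$ have been fixed. Complete the sequence provisionally with the constant $2^{-i}$. On this problem $x^j\to0$, so there is $j_i>j_{i-1}$ with $\|x^{j_i}\|\le1/i$. Choose $k_i>k_{i-1}$ larger than every precision consulted before $x^{j_i}$ is produced, and fix $c_k=2^{-i}$ for $k_{i-1}<k\le k_i$.

The resulting sequence has limit $c=0$, and it agrees with the sequence of stage $i$ up to the index $k_i$. So the method produces the same $x^{j_i}$ on it, for every $i$. The origin is therefore a limit point, and it is not a KKT point. ∎

## 9. Conclusions

When the constraints are evaluated inexactly, a Restoration Failure may be caused by the errors rather than by the problem. For errors that are small in $C^2$, the index condition determines exactly when this can be prevented. Below that threshold quadratic errors already make (1.2) unsolvable, so derivatives of higher order cannot enlarge the class. Within the class, singularity of the Jacobian does not change the complexity exponent.

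Inexactness also changes which constraints are tractable. The constraint $x_1x_2=0$, which violates Abadie's condition, can be handled without error estimates. Linear constraints that may be redundant cannot.

We have not tried to optimize the powers of $\sigma$, and the constants are far too large to predict practical behavior. For exact data, the index condition neither implies nor is implied by the nonsingularity inequalities of [17, 24]. Finally, our errors are unstructured. If they are known to preserve some structure of $H$, such as separability, a weaker condition may suffice.

## Appendix A: Proofs of the lemmas

### A.1. Proof of Lemma 5.1

The case $t=0$ is trivial. For $t>0$ we show that $t_1\le t$, that $\|z_1-x\|^2\le\tau t$, and that suitable weights satisfy
$$
\sum_j\pi_jt_j=t,\qquad\Big\|\sum_j\pi_j(z_j-x)\Big\|\le\tau t,\qquad\sum_j\pi_j\|z_j-x\|^2\le\tau t. \tag{A.1}
$$

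If the points come from Step 2, then $t_j=t$ and, by (2.6), $\|z_j-x\|=\tau t\le\sigma\le1$. Any weights will do.

If they come from Step 3, then $\alpha_1\alpha_2=-\tau t<0$. Hence $\alpha_1^2\le\tau t$ and $t_1\le t$. Put $\pi_1=|\alpha_2|/(|\alpha_1|+|\alpha_2|)$ and $\pi_2=1-\pi_1$. The roots have opposite signs, so $\sum_j\pi_j\alpha_j=0$. Averaging (2.5) gives $\sum_j\pi_j\alpha_j^2=\tau t$, and (A.1) follows.

Now (2.6) yields (5.1) and the first inequality of (5.2). For the second, we average the inequalities
$$
f(z_j)\le f(x)+\nabla f(x)^T(z_j-x)+\tfrac12L\|z_j-x\|^2
$$
and use (A.1) together with $\|\nabla f(x)\|\le L$. ∎

### A.2. Proof of Lemma 5.2

Suppose that the assertion fails for $\kappa=1/j$, $j=1,2,\dots$. We obtain $\sigma_j\to0$, $h_j\to H$ in $C^2$, and $x_j\to x^*$ such that the objects computed at Step 1 satisfy
$$
\|d_j\|<1/j,\qquad\lambda_j^Th_j''(x_j)[v,v]\ge-\|v\|^2/j\quad\text{for all }v\in S_j. \tag{A.2}
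$$
Passing to a subsequence, we may assume that $\lambda_j\to\lambda$, that $I_j=I$ and $\dim S_j$ are constant, and that orthonormal bases of $S_j$ converge to an orthonormal basis of a subspace $S\subset E_I$. We have $J_j\to J:=H'(x^*)$. Taking limits in $h_j(x_j)=\|h_j(x_j)\|\lambda_j$ gives $H(x^*)=\|H(x^*)\|\lambda$.

Since $\sigma_j\to0$, the constraints in $I$ are active at $x^*$. So $\Gamma=\{x\in\Omega: a_i^Tx=b_i,\ i\in I\}$ is a face that contains $x^*$, and $I\subset I(\Gamma)$. By polarity, $\|d_j\|$ is the distance from $-J_j^T\lambda_j$ to the closed cone $N_I$. Hence $-J^T\lambda\in N_I\subset N_\Gamma$, and (4.1) holds.

The subspace $S_j$ is the kernel of the map $v\mapsto J_jv-\lambda_j\lambda_j^TJ_jv$ on $E_I$, whose rank is at most $m-1$. Thus $S$ has codimension at most $m-1$ in $E_I$. Let $v\in S$. In the limit, $Jv=\lambda\lambda^TJv$. Since $-J^T\lambda\in N_I$ and $v\in E_I$, we have $\lambda^TJv=0$, and so $Jv=0$. Moreover, (A.2) gives $\lambda^TH''(x^*)[v,v]\ge0$.

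As $E_\Gamma\subset E_I$, the subspace $\Pi=S\cap E_\Gamma$ has codimension at most $m-1$ in $E_\Gamma$. It therefore satisfies (4.3), and $x^*$ is a trap. This is a contradiction. ∎

### A.3. Proof of Lemma 6.1

*Test (2.1).* By (5.2) and $\sigma\le1/(12L)$,
$$
\Phi(x_R)\le\sum_j\pi_j\Phi(z_j)\le\Phi(x)+\tfrac32L\sigma^5t-\tfrac14\sigma^4t\le\Phi(x)-\tfrac18\sigma^4t.
$$

*Test (2.3).* Put $s=z-x_R$. By G2, (2.2), and $Q(x_R)=\Phi(x_R)$,
$$
\Phi(z)\le Q(z)-(\sigma^{-1}-2L)\|s\|^{p+1}\le\Phi(x_R)-\|s\|^{p+1}.
$$
Since $P_\Omega(z-G)=z$ and projections are nonexpansive,
$$
\chi(z,\xi)\le\|\nabla f(z)+h'(z)^T\xi-G\|\le\big[L+L\sigma^{-2}+(p+1)\sigma^{-3}\big]\|s\|^p.
$$
The bracket is at most $(p+2)\sigma^{-3}\le\sigma^{-4}$. Thus $\|s\|^p\ge\sigma^4\chi(z,\xi)$, and (2.3) follows.

*Test (2.4).* When Step 3 begins, $\chi(x,\xi)\le\epsilon_{opt}/2$ and $t=\|h(x)\|\le\eta$. If $t\le\epsilon_{feas}$, the point does not move. Otherwise $t\le\sigma^{15}\epsilon_{opt}^2$, and by (5.1) the total displacement is at most
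$$
\sum_{j\ge0}\sqrt{\tau r^jt}\le\frac{2\sqrt{\tau t}}{1-r}\le8\sigma^5\epsilon_{opt}.
$$
By G1, the function $\chi(\cdot,\xi)$ is Lipschitz on $\Omega$ with constant $2+L+L\|\xi\|\le4L\sigma^{-2}\le\sigma^{-3}$. So it increases by at most $8\sigma^2\epsilon_{opt}\le\epsilon_{opt}/2$. ∎

### A.4. Proof of Lemma 8.1

Let $\Gamma$ and $\Pi$ be as in (4.1) and (4.3), and put $J=H'(x^*)$. Write $-J^T\lambda=\sum_{i\in I(\Gamma)}\nu_ia_i$ with $\nu_i\ge0$, and put $a=\sum_{i\in I(\Gamma)}a_i$.

The subspace $V=E_\Gamma\cap\Pi^\perp$ has dimension at most $m-1=\dim\lambda^\perp$. Hence there is a linear map $B:\mathbb R^n\to\lambda^\perp$ that is injective on $V$ and vanishes on $V^\perp$. Let $R:\mathbb R^m\to V$ be a linear left inverse of $B|_V$. On $V$ we have $R(J+\varepsilon B)=RJ+\varepsilon\,\mathrm{id}$. So $J+\varepsilon B$ is injective on $V$ for all sufficiently small $\varepsilon>0$. For such an $\varepsilon$, define
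$$
\tilde h(x)=H(x)+\varepsilon(B-\lambda a^T)(x-x^*)+\varepsilon\|x-x^*\|^2\lambda.
$$
We take $\varepsilon$ so small that $\|\tilde h-H\|_{C^2}\le\varepsilon_0$. Then $\tilde h(x^*)=0$, and $A=\tilde h'(x^*)=J+\varepsilon B-\varepsilon\lambda a^T$ satisfies
$$
\lambda^TAd=-\sum_{i\in I(\Gamma)}(\nu_i+\varepsilon)\,a_i^Td\ge0\quad\text{for all }d\in T_\Gamma, \tag{A.3}
$$
with equality only if $d\in E_\Gamma$. If $d\in E_\Gamma$ is written as $d=d_\Pi+d_V$ with $d_\Pi\in\Pi$ and $d_V\in V$, then $Ad=(J+\varepsilon B)d_V$. Consequently,
$$
d\in T_\Gamma\ \text{ and }\ Ad=0\quad\Longrightarrow\quad d\in\Pi. \tag{A.4}
$$

Suppose that (8.1) fails for every $K=j\in\{1,2,\dots\}$. There are then $x_j\in\Omega$ with $0<\ell_j:=\|x_j-x^*\|\le1/j$ and
$$
\lambda^T\tilde h(x_j)+j\|\tilde h(x_j)\|^2\le0. \tag{A.5}
$$
Since $x^*\in\Gamma$, the unit vectors $d_j=(x_j-x^*)/\ell_j$ lie in $T_\Gamma$. Along a subsequence they converge to some $d\in T_\Gamma$. By Taylor's formula and (A.3),
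$$
\lambda^T\tilde h(x_j)\ge\ell_j^2\Big(\tfrac12\lambda^TH''(x^*)[d,d]+\varepsilon+o(1)\Big). \tag{A.6}
$$
Together, (A.5) and (A.6) give $\|\tilde h(x_j)\|^2=O(\ell_j^2/j)$. Hence $Ad=\lim\tilde h(x_j)/\ell_j=0$, and (A.4) gives $d\in\Pi$. By (4.3), the right-hand side of (A.6) is then positive for large $j$. This contradicts (A.5). ∎

## References

[1] A. Agrachev and P. Lee, *Optimal transportation under nonholonomic constraints*, Trans. Amer. Math. Soc. 361, 2009.

[2] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, 2004.

[3] R. Andreani, J. M. Martínez, A. Ramos, and P. J. S. Silva, *Strict constraint qualifications and sequential optimality conditions for constrained optimization*, Math. Oper. Res. 43, 2018.

[4] A. V. Arutyunov, *Optimality Conditions: Abnormal and Degenerate Problems*, Kluwer, 2000.

[5] E. R. Avakov, *Theorems on estimates in the neighborhood of a singular point of a mapping*, Math. Notes 47, 1990.

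[6] E. R. Avakov, A. V. Arutyunov, and A. F. Izmailov, *Exact penalties for optimization problems with 2-regular equality constraints*, Comput. Math. Math. Phys. 48, 2008.

[7] A. B. Bakushinskii, *Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion*, USSR Comput. Math. Math. Phys. 24, 1984.

[8] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and Ph. L. Toint, *Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models*, Math. Program. 163, 2017.

[9] E. G. Birgin, N. Krejić, and J. M. Martínez, *Iteration and evaluation complexity for the minimization of functions whose computation is intrinsically inexact*, Math. Comp. 89, 2020.

[10] L. F. Bueno, F. Larreal, and J. M. Martínez, *Inexact Restoration for minimization with inexact evaluation both of the objective function and the constraints*, arXiv preprint, 2022, revised 2023.

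[11] L. F. Bueno and J. M. Martínez, *On the complexity of an Inexact Restoration method for constrained optimization*, SIAM J. Optim. 30, 2020.

[12] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program. 184, 2020.

[13] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming*, SIAM J. Optim. 21, 2011.

[14] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the complexity of finding first-order critical points in constrained nonlinear optimization*, Math. Program. 144, 2014; corrigendum, Math. Program. 161, 2017.

[15] F. E. Curtis, M. J. O'Neill, and D. P. Robinson, *Worst-case complexity of an SQP method for nonlinear equality constrained stochastic optimization*, Math. Program. 205, 2024.

[16] E. M. Gold, *Language identification in the limit*, Information and Control 10, 1967.

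[17] F. Goyens and G. N. Grapiglia, *Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints*, arXiv:2601.02134, 2026.

[18] N. Krejić and J. M. Martínez, *Inexact Restoration approach for minimization with inexact evaluation of the objective function*, Math. Comp. 85, 2016.

[19] D. Li and J. Milz, *A feasible-direction-type method for nonconvex optimization with infeasible starts*, arXiv:2610.38842, 2026.

[20] J. M. Martínez and E. A. Pilotta, *Inexact restoration algorithms for constrained optimization*, J. Optim. Theory Appl. 104, 2000.

[21] J. J. Moré and D. C. Sorensen, *On the use of directions of negative curvature in a modified Newton method*, Math. Program. 16, 1979.

[22] F. Oztoprak, R. Byrd, and J. Nocedal, *Constrained optimization in the presence of noise*, arXiv:2110.04355, 2021.

[23] S. M. Robinson, *Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems*, SIAM J. Numer. Anal. 13, 1976.

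[24] S. Zuo, Q. Lin, W. Liu, and Y. Xu, *First-order smoothed exact-penalty methods for equality-constrained regularized nonconvex optimization*, arXiv:2611.19887, 2026.
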